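\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{A short proof of the convergence rates of generalized Nesterov dynamics from a Wronskian identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Liu and Shang obtained Lyapunov functions and convergence rates for the equation $\ddot x+rt^{-\alpha}\dot x+\nabla f(x)=0$, where $0\le\alpha\le1$ and $f$ is $\mu$-strongly convex. We give a short proof of their results, with the same parameter ranges, constants and starting times. Their Lyapunov function turns out to be a weighted energy plus a \textit{Wronskian}, and their starting time marks when an explicit scalar function becomes a supersolution of the linear damped oscillator. One scalar inequality and the product rule then replace the system of conditions on unknown coefficients. A few more lines give the faster rate of Tabei and Tanaka with an explicit constant.

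\medskip
\noindent\textbf{Keywords:} convex optimization, accelerated gradient method, vanishing damping, Lyapunov analysis, Wronskian
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}
    \min_{x\in\mathbb{R}^d} f(x),
\end{equation}
where $f$ is continuously differentiable and \textit{$\mu$-strongly convex} for some $\mu>0$, that is,
\begin{equation}\label{eq:sc}
    f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac{\mu}{2}\|y-x\|^2,\qquad x,y\in\mathbb{R}^d.
\end{equation}
Denote the minimizer by $x^*$ and the minimum by $f^*$.

Nesterov's two accelerated gradient methods \cite{Nes04} have second-order differential equations as continuous limits. The friction coefficient is $3/t$ for the method designed for convex functions \cite{SBC16}, and $2\sqrt\mu$ for the one designed for strongly convex functions (see \cite{WRJ21}). Cheng, Liu and Shang \cite{CLS25} treated both as cases of the \textit{$(\alpha,r)$-damped system}
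\begin{equation}\label{eq:ode}
    \ddot x+\gamma(t)\dot x+\nabla f(x)=0,\qquad \gamma(t)=\frac{r}{t^\alpha},\quad r>0,\quad 0\le\alpha\le1.
\end{equation}
This is the \textit{Euler-Lagrange} equation of $e^{\xi(t)}[\frac12\|\dot x\|^2-f(x)]$, where $\dot\xi=\gamma$. We take
\begin{equation}
    \xi(t)=\frac{r}{1-\alpha}t^{1-\alpha}\quad(\alpha<1),\qquad \xi(t)=r\ln t\quad(\alpha=1).
\end{equation}
They proved explicit bounds of order $e^{-\beta\xi(t)}$ on $f(x(t))-f^*$, with $\beta=\frac12$ when $\alpha<1$. Their argument starts from a Lyapunov function with four unknown coefficients and splits its derivative into six terms. This leads to five conditions, which are analyzed under two further assumptions on the coefficients \cite[Lemmas 3.2--3.6]{CLS25}.

Faster asymptotic rates are known. For $\alpha=1$ and $r>3$, Su et al.\ \cite[Theorem 8]{SBC16} obtained $O(t^{-2r/3})$ by an induction. For $0<\alpha<1$, the rate $O(e^{-\beta\xi(t)})$ holds for every $\beta<\frac23$; see Attouch and Cabot \cite{AC17} and Sebbouh et al.\ \cite[Theorem 3.3]{SDR19}. Tabei and Tanaka \cite{TT25} revisited (\ref{eq:ode}) with a computer-assisted search for Lyapunov functions, and in \cite{TT26} they reached
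\begin{equation}\label{eq:TT}
    f(x(t))-f^*=O\big(e^{-\frac23\xi(t)}\big),\qquad 0<\alpha\le1.
\end{equation}
They differentiate a function produced by the search and then bound $\|x-x^*\|$ by a further integration, treating $\alpha=1$ and $\alpha<1$ separately.

The purpose of this note is to derive the results of \cite{CLS25} from a single scalar lemma, in which no coefficients have to be solved for. Throughout, $x:(0,\infty)\to\mathbb{R}^d$ is a $C^2$ solution of (\ref{eq:ode}), and $t=0$ is also allowed when $\alpha=0$. If $\nabla f$ is Lipschitz continuous, as \cite{CLS25} assumes, all initial data give such a solution, because the vector field is globally Lipschitz uniformly on compact time intervals. Our computations are pointwise in $t$, so they also apply to solutions on a smaller interval.

For $0\le\beta\le\frac23$, define, following \cite{CLS25},
\begin{gather}
    L(t)=\frac12\|A\dot x+B(x-x^*)\|^2+\frac12C\|\dot x\|^2+D\,(f(x)-f^*),\label{eq:L}\\
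    D=e^{\beta\xi},\quad
    A=\sqrt{\frac{\beta rt^{1-\alpha}D}{(1-\beta)rt^{1-\alpha}+\alpha}},\quad
    B=\sqrt{\beta r[(1-\beta)rt^{1-\alpha}+\alpha]t^{-\alpha-1}D},\quad
    C=D-A^2,\label{eq:ABCD}\\
    P(t)=\mu t^2-\beta(1-\beta)r^2t^{2(1-\alpha)}+(2-3\beta)r\alpha t^{1-\alpha}+\alpha(\alpha+1).\label{eq:P}
\end{gather}
Let $T$ be the largest positive zero of $P$, with $T=0$ if there is none or if $\alpha=0$. When $T=0$, the symbol $L(0)$ means $\lim_{s\downarrow0}L(s)$, which may be infinite if $\alpha>0$. The two statements we reprove are the following.

\begin{theorem}[{\cite[Theorem 1.2]{CLS25}}]\label{thm:lyap}
Suppose that
\begin{equation}\label{eq:range}
    0\le\beta\le\begin{cases}\frac12,&0\le\alpha<1,\\ \min\{\frac23,\frac{1+r}{2r}\},&\alpha=1,\end{cases}
    \qquad\text{and}\qquad \beta(1-\beta)r^2\le\mu\ \text{ if }\alpha=0.
\end{equation}
Then $C\ge0$, and $L$ is a Lyapunov function of (\ref{eq:ode}) on $[T,\infty)$: it is nonnegative and nonincreasing there. Consequently,
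\begin{equation}\label{eq:master}
    f(x(t))-f^*\le L(s)\,e^{-\beta\xi(t)},\qquad t\ge s\ge T.
\end{equation}
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.3]{CLS25}}]\label{thm:rates}
Let $x(t_0)=x_0$ and $\dot x(t_0)=0$.\\
(i) If $\alpha=0$, $r=2\sqrt\mu$ and $t_0=0$, then
\[
    f(x(t))-f^*\le\Big[\frac\mu2\|x_0-x^*\|^2+f(x_0)-f^*\Big]e^{-\sqrt\mu t},\qquad t\ge0.
\]
(ii) If $0<\alpha<1$, then, with $\beta=\frac12$,
\[
    f(x(t))-f^*\le L(T)\,e^{-\frac{r}{2(1-\alpha)}t^{1-\alpha}},\qquad t\ge T.
\]
(iii) If $\alpha=1$ and $r>3$, then, with $\beta=\frac{1+r}{2r}$,
\[
    f(x(t))-f^*\le L(T)\,t^{-\frac{1+r}{2}},\qquad t\ge T=\sqrt{\frac{(r-3)(r+1)}{4\mu}}.
\]
If $\alpha=1$ and $r\le3$, then
\[
    f(x(t))-f^*\le\Big[\frac r3\Big(\frac r3+1\Big)t_0^{\frac23r-2}\|x_0-x^*\|^2+t_0^{\frac23r}(f(x_0)-f^*)\Big]t^{-\frac23r},\qquad t\ge t_0>0.
\]
\end{theorem}

The same proof gives an explicit form of (\ref{eq:TT}).

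\begin{corollary}\label{cor}
Let $0\le\alpha\le1$, $\beta=\frac23$ and $\theta(t)=1-\frac{2\gamma(t)^2}{9\mu}$. If $\theta(s)>0$, which holds for all large $s$ when $\alpha>0$, then
\begin{equation}
    f(x(t))-f^*\le\frac{L(s)}{\theta(t)}\,e^{-\frac23\xi(t)},\qquad t\ge s.
\end{equation}
\end{corollary}

\begin{remark}
The ingredients of the proof are classical. Comparing the energy with $\frac12\|x-x^*\|^2$ and integrating against a weight is a method of Cabot and coauthors \cite{CEG09,CF12,AC17}. In particular, inequality (\ref{eq:Mh}) below with $\mu=0$ is \cite[(2.5)]{May15}. Formula (\ref{eq:lagrange}) is Lagrange's identity from Sturm--Liouville theory. What we add is to place the strong convexity term inside the differential operator, and to recognize $L$ and $P$ in the two sides of the resulting identity. The remainder then has a sign, so it need not be estimated.
\end{remark}

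Section \ref{sec:wronskian} contains the scalar lemma. Section \ref{sec:lyap} deduces Theorems \ref{thm:lyap} and \ref{thm:rates} and Corollary \ref{cor} from it. Section \ref{sec:concl} closes with a summary and a question.

\section{The Linear Damped Oscillator}\label{sec:wronskian}

We follow the solution through two scalar functions, its energy and half its squared distance to the minimizer:
\begin{equation}
    \mathcal{E}=\frac12\|\dot x\|^2+f(x)-f^*,\qquad h=\frac12\|x-x^*\|^2.
\end{equation}
Let $Mg=\ddot g+\gamma\dot g+\mu g$ be the operator of the linear oscillator with friction $\gamma$ and stiffness $\mu$. Since $\dot\xi=\gamma$, the product rule gives, for any $C^2$ function $u$, the derivative of the weighted \textit{Wronskian} of $u$ and $h$:
\begin{equation}\label{eq:lagrange}
    \frac{d}{dt}\big[e^{\xi}(u\dot h-\dot uh)\big]=e^{\xi}(u\,Mh-h\,Mu).
\end{equation}

\begin{lemma}\label{lem}
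Let $D$ be any smooth function with $0\le\dot D\le\frac23\gamma D$, and put $u=e^{-\xi}\dot D$. Then
\begin{equation}\label{eq:V}
    V=D\mathcal{E}+e^{\xi}(u\dot h-\dot uh)\qquad\text{satisfies}\qquad \dot V\le-e^{\xi}h\,Mu.
\end{equation}
\end{lemma}

\begin{proof}
By (\ref{eq:ode}), and by (\ref{eq:sc}) with $y=x^*$,
\begin{equation}\label{eq:Mh}
    Mh=\|\dot x\|^2-\langle\nabla f(x),x-x^*\rangle+\mu h\le\|\dot x\|^2-(f(x)-f^*)=\frac32\|\dot x\|^2-\mathcal{E}.
\end{equation}
Also $\dot{\mathcal{E}}=\langle\ddot x+\nabla f(x),\dot x\rangle=-\gamma\|\dot x\|^2$, so
\[
    \frac{d}{dt}(D\mathcal{E})=\dot D\mathcal{E}-\gamma D\|\dot x\|^2\le\dot D\Big(\mathcal{E}-\frac32\|\dot x\|^2\Big)\le-\dot D\,Mh=-e^{\xi}u\,Mh.
\]
Adding (\ref{eq:lagrange}) proves the claim.
\end{proof}

Thus $V$ is nonincreasing wherever $u$ is a \textit{supersolution} of the oscillator, that is, $Mu\ge0$.

The example $f(x)=\frac\mu2\|x\|^2$ shows that this condition cannot be relaxed. Here (\ref{eq:Mh}) is an equality, so $\dot V=(\frac32\dot D-\gamma D)\|\dot x\|^2-e^\xi h\,Mu$ for every smooth $D$. Position and velocity can be prescribed independently at any time. Hence both $\dot D\le\frac23\gamma D$ and $Mu\ge0$ are necessary for $V$ to be nonincreasing along all solutions.

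\section{Lyapunov Analysis}\label{sec:lyap}

It remains to write out Lemma \ref{lem} for the weight $D=e^{\beta\xi}$.

\begin{proof}[Proof of Theorem \ref{thm:lyap}]
Since $\dot D=\beta\gamma D$, the lemma applies whenever $0\le\beta\le\frac23$. We have $u=\beta rt^{-\alpha}e^{-(1-\beta)\xi}$, so
\begin{equation}
    \dot u=-\kappa u,\qquad\text{where}\quad\kappa=(1-\beta)\gamma+\frac{\alpha}{t}>0.
\end{equation}
In this notation (\ref{eq:ABCD}) reads $A^2=\dot D/\kappa$, $B^2=\kappa\dot D$ and $A^2+C=D$. Expanding the square in (\ref{eq:L}) therefore gives
\begin{equation}\label{eq:LV}
    L=D\mathcal{E}+\dot D(\dot h+\kappa h)=V.
\end{equation}
Next, $\ddot u=(\kappa^2-\dot\kappa)u$ and $-\dot\kappa=(1-\beta)\alpha\gamma/t+\alpha/t^2$, so
\begin{equation}\label{eq:Mu}
    Mu=\big[\mu+\kappa(\kappa-\gamma)-\dot\kappa\big]u
      =\Big[\mu-\beta(1-\beta)\gamma^2+(2-3\beta)\frac{\alpha\gamma}{t}+\frac{\alpha(\alpha+1)}{t^2}\Big]u=\frac{P}{t^2}\,u.
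\end{equation}
Hence (\ref{eq:V}) becomes
\begin{equation}\label{eq:Ldot}
    \dot L\le-\frac{P}{t^2}\,\dot D\,h\qquad\Big(0\le\beta\le\frac23\Big).
\end{equation}

Now assume (\ref{eq:range}). If $\alpha>0$, then $P/t^2\to\mu$ as $t\to\infty$, so $P>0$ for $t>T$. If $\alpha=0$, then $P/t^2=\mu-\beta(1-\beta)r^2\ge0$. In both cases $L$ is nonincreasing on $[T,\infty)$. Finally, $C=D(\kappa-\beta\gamma)/\kappa$ has the sign of $(1-2\beta)rt^{1-\alpha}+\alpha$, which is nonnegative by (\ref{eq:range}). Thus $L\ge D\,(f(x)-f^*)\ge0$, and (\ref{eq:master}) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rates}]
Each bound is a case of (\ref{eq:master}). Since $\dot x(t_0)=0$, formula (\ref{eq:LV}) gives
\begin{equation}\label{eq:L0}
    L(t_0)=D(t_0)\Big[f(x_0)-f^*+\frac12\beta\gamma(t_0)\kappa(t_0)\|x_0-x^*\|^2\Big].
\end{equation}
(i) Take $\beta=\frac12$ and $s=0$. Then $\beta(1-\beta)r^2=\mu$, $D=e^{\sqrt\mu t}$, and $\beta\gamma=\kappa=\sqrt\mu$ in (\ref{eq:L0}).\\
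(ii) Take $\beta=\frac12$ and $s=T$.\\
(iii) Here $D=t^{\beta r}$ and $\kappa=m/t$ with $m=(1-\beta)r+1$, so the first equality in (\ref{eq:Mu}) gives $P=\mu t^2+m(2-\beta r)$. If $r>3$, then $\beta=\frac{1+r}{2r}$ satisfies (\ref{eq:range}) and $P=\mu t^2-\frac14(r+1)(r-3)$; take $s=T$. If $r\le3$, then $\beta=\frac23$ satisfies (\ref{eq:range}) and $P>0$ on $(0,\infty)$, so $T=0$; take $s=t_0$ and use (\ref{eq:L0}) with $\frac12\beta\gamma\kappa=\frac r3(\frac r3+1)t^{-2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For $\beta=\frac23$ we have $P/t^2\ge\mu\theta$, and $\theta$ is nondecreasing. By (\ref{eq:Ldot}), $L(t)\le L(s)$ for $t\ge s$. Completing the square in (\ref{eq:LV}) gives
\[
    \frac LD=f(x)-f^*+\frac12\Big\|\dot x+\frac23\gamma\,(x-x^*)\Big\|^2+\frac23\gamma\Big(\kappa-\frac23\gamma\Big)h
    \ge f(x)-f^*-\frac29\gamma^2h\ge\theta\,(f(x)-f^*).
\]
Here we used $\kappa\ge\gamma/3$, and then $\mu h\le f(x)-f^*$, which is (\ref{eq:sc}) based at $x^*$.
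\end{proof}

\begin{remark}
The last display shows that for $\beta=\frac23$ the function $L$ is the one found by computer search in \cite[(12) and (30)]{TT26}. The device of absorbing its negative term into $f(x)-f^*$ is used for $\alpha=1$ in \cite[(4.9)]{SDR19}. Here it replaces the integration in \cite[Lemmas 4 and 7]{TT26}.
\end{remark}

\section{Conclusions and Outlook}\label{sec:concl}

The Lyapunov functions of the $(\alpha,r)$-damped system are determined by the weight $D$ alone. The restriction $\beta\le\frac23$ comes from the factor $\frac32$ in (\ref{eq:Mh}), the coefficients $A$, $B$, $C$ come from a Wronskian, and $P/t^2$ is the ratio $Mu/u$. The remaining upper bounds on $\beta$ in (\ref{eq:range}) serve only to make $C$ nonnegative.

Lemma \ref{lem} does not use the special form of $\gamma$, so it holds for any smooth friction coefficient. All results here concern continuous time. The Wronskian has a discrete counterpart, the Casoratian, and it would be interesting to know whether it yields comparable rates for the symplectic Euler scheme of \cite{CLS25}.

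\end{document}
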